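# A Polylogarithmic Approximation for Minimum Violation Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of passes made by the Bellman-Ford algorithm depends on the order in which it scans the vertices. Learning this order from past instances leads to the Minimum Violation Permutation problem: given $k$ paths on $n$ vertices, order the vertices so that no path has many backward edges. Lattanzi, Svensson and Vassilvitskii gave an $O(\sqrt{n\log n\log\log n})$-approximation and asked whether a ratio polylogarithmic in $n$ and $k$ is possible. We answer this question with a randomized polynomial-time $O(\log^{20} n\cdot\log k)$-approximation. We also show that the exponent of $\log k$ cannot be lowered, whatever the power of $\log n$, unless NP has randomized quasi-polynomial-time algorithms.

## 1. Introduction

An algorithm that is run many times on similar inputs can often be tuned to them, and then performs far better than its worst case suggests. Shortest paths with negative edge weights are a clean example. Bellman-Ford scans the vertices repeatedly in a fixed order, and a shortest path with $j$ edges pointing backward in that order is settled after $j+1$ passes. A good order is therefore one that nearly agrees with all the shortest paths we expect to see.

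Lattanzi et al. (2023) formalized the search for such an order as the Minimum Violation Permutation (MVP) problem. Their main theorem is an $O(\sqrt{n\log n\log\log n})$-approximation, which almost matches the integrality gap of their linear program. They also obtained a polylogarithmic guarantee for a relaxed problem, in which the output is a family of $O(\log k)$ orders and each path is judged by its best order. Whether a *single* order can achieve a ratio of $\mathrm{polylog}(k,n)$ was left open (their Section 3.1). We show that it can, and that it can be found in polynomial time.

### 1.1. Our Contributions

Our main result is a randomized polynomial-time $O(\log^{20}n\cdot\log k)$-approximation for MVP (Theorem 3.10). For polynomially many paths, this lowers the best known ratio from $\tilde O(\sqrt n)$ to polylogarithmic. It remains a polynomial improvement for $k\le 2^{n^{1/2-\varepsilon}}$. We have not optimized the exponent 20.

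- We strengthen the linear program with a forest of conditioned solutions, and identify a local property under which a solution is *certified* (Section 3).
- We round any certified solution to one order, with an exponential tail bound for every path (Sections 3.1 and 3.2).
- We find a certified solution in polynomial time by a local search whose moves are sampled from a dual solution (Section 3.3).
- We show that the dependence on $\log k$ is essentially optimal, and that every constant ratio is NP-hard (Section 4). The latter was previously known under the V Label Cover conjecture.

### 1.2. Related Work

Besides the work of Lattanzi et al. (2023), three lines of research are relevant. The first is Feedback Arc Set, where a single cost function can be approximated within $O(\log n\log\log n)$ (Seymour, 1995; Even et al., 1998). Such a guarantee controls the average path but not the worst one. The outer loop of our rounding uses region growing (Leighton & Rao, 1999) together with standard multiplicative reweighting.

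The second is optimization with many objectives. Charikar et al. (2017) gave an $O(\sqrt n)$-approximation for cuts with one objective per vertex. For paths with vector costs, Li et al. (2024) and Makarychev et al. (2024) obtained polylogarithmic ratios in quasi-polynomial time, and Bamas et al. (2025) developed a general framework for dynamic programs. From this work we take the ideas of imposing the budget constraints at every node of a recursion and of bounding moments along it. Those recursions follow the decomposition of a solution into subsolutions, whereas ours follows the geometry of the fractional solution. Our conditioning constraints are of lift-and-project type (Sherali & Adams, 1990; Lovász & Schrijver, 1991). Our lower bound adapts a reduction of Kasperski & Zieliński (2011).

The third is clustering with exponential shifts (Miller et al., 2013). We use such shifts in each rounding step, and the bound on near-ties inside Lemma 3.4 is due to Miller et al. (2015).

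## 2. Preliminaries

Let $G=(V,E)$ be a loopless directed graph on $n$ vertices. A total order $\prec$ *reverses* the edge $(u,v)$ if $v\prec u$. We write $E[A]$ for the set of edges with both ends in $A$. Logarithms are to base 2.

**Formal problem statement.** We solve a weighted generalization of MVP.

**Definition 2.1.** Given $G$ and weight functions $w_1,\dots,w_k:E\to\mathbb Z_{\ge0}$, find a total order $\prec$ of minimum *value*
$$\max_{i\in[k]}\ \sum_{e\text{ reversed by }\prec}w_i(e).$$
The minimum is denoted by $\mathrm{opt}$. MVP is the case in which each $w_i$ is the indicator of a path $P_i$.

We assume $k\ge2$, repeating a weight function if necessary. We also assume that $n$ exceeds a large absolute constant, since smaller instances can be solved by enumeration. Numerical inequalities below use this without comment.

**Parameters.** Set
$$\lambda=\lceil\log n\rceil,\qquad N=2^\lambda,\qquad \eta=\frac1\lambda,\qquad R=32\lambda^4,\qquad h_\ell=\frac{R^{-\ell}}{10\lambda},\qquad \Delta_\ell=\frac{h_\ell}{2\lambda^2}.$$
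Let $L$ be the least integer with $(R/2)^L\ge10n^2$. Then $L\le\lambda$ and $(R/2)^L\le5Rn^2$.

**Linear programming.** We use the ellipsoid method in the following form (Grötschel et al., 1988, Chapter 6). Suppose a linear program has polynomially many variables, constraints of polynomial bit length, and a polynomial-time separation oracle. Then it can be solved in polynomial time. If its optimum is finite, we also obtain an optimal dual solution supported on polynomially many constraints.

## 3. A Polylogarithmic LP-Based Algorithm

Fix a guess $T\ge1$ for the optimal value. Our relaxation is indexed by a rooted forest $\mathcal F$ of depth at most $L$. We call its elements *nodes*, to distinguish them from the vertices of $G$.

The forest has two roots, $(p,+)$ and $(p,-)$, for each $p\in V$. Every other node $c$ has a *center* $q_c\in V$ and a *size* $m_c\in\{1,2,4,\dots,N\}$. Siblings may share these labels. Roots have depth $0$ and size $N$.

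Each node $a$ also has a graph $G_a$. It is $G$ for a root $(p,+)$, the reverse of $G$ for a root $(p,-)$, and the reverse of the parent's graph for any other node. Edges keep their names when a graph is reversed.

All variables of the linear program $\mathrm{LP}(\mathcal F)$ lie in $[0,1]$. There are variables $x(u,v)$ for $u,v\in V$, subject to $x(v,v)=0$ and $x(u,v)+x(v,u)=1$ for $u\neq v$. For an edge $e=(u,v)$ of $G$ we write $x_e=x(u,v)$. Each node $a$ has variables $W_a$, $f_a(v)$, $d_a(e)$ and $D_a(u,v)$, subject to

$$f_a(u)-f_a(v)\le d_a(e)\qquad\text{if $e$ goes from $u$ to $v$ in }G_a,\tag{1}$$

$$\sum_{e\in E}w_i(e)\,d_a(e)\le T\,W_a\qquad\text{for }i\in[k],\tag{2}$$

$$D_a(u,v)-D_a(v,u)=f_a(u)-f_a(v),\qquad D_a(v,v)=0,\tag{3}$$

$$W_c=f_a(q_c),\qquad f_c(v)=D_a(q_c,v),\qquad d_c(e)\le d_a(e)\qquad\text{for each child $c$ of $a$}.\tag{4}$$

At each root $r$ we require $W_r=1$ and $d_r(e)=x_e$. Finally, $f_{(p,+)}(v)=x(v,p)$ and $f_{(p,-)}(v)=x(p,v)$.

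For intuition, think of a random order of value at most $T$. A node $a$ describes an event of probability $W_a$ and a random set of vertices. At a root, the set consists of the vertices after, or before, $p$. A child adds the condition that its center lies in the set, and then complements the set.

**Lemma 3.1.** *If $T\ge\mathrm{opt}$, then $\mathrm{LP}(\mathcal F)$ has a feasible solution $Y^*$ for every $\mathcal F$. The values of $Y^*$ at a node depend only on its root and on the centers along the path from that root.*

*Proof.* Fix an optimal order, and let $x(u,v)$ be $1$ if $v\prec u$ and $0$ otherwise. Working downward, define $W_c$ and $f_c$ by (4), and put $d_a(e)=W_ax_e$ and $D_a(u,v)=f_a(u)(1-f_a(v))$. All values are $0$ or $1$, so (3) holds. Constraints (1) and (2) hold at the roots.

Consider a child $c$ of $a$. If $f_a(q_c)=0$, then all variables at $c$ and its descendants vanish. Otherwise $W_a=W_c=1$, $f_c=1-f_a$ and $d_c=d_a$. Since $G_c$ is the reverse of $G_a$, constraints (1) and (2) pass from $a$ to $c$. In both cases $d_c\le d_a$. □

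For a node $a$ of depth $\ell$, define the *cost* of serving a vertex $v$ from center $q$ with size $m$ by
$$\kappa_{a,q,m}(v)=\frac{D_a(v,q)+\eta D_a(q,v)}{\Delta_\ell}+\log\frac Nm .$$
This is a nonnegative affine function of the variables. For a child $c$ of $a$ we abbreviate $\kappa_c=\kappa_{a,q_c,m_c}$.

**Definition 3.2.** A *certified solution* consists of a forest $\mathcal F$, a feasible solution of $\mathrm{LP}(\mathcal F)$, and a *list* $U_a\subseteq V$ for each node. Roots have list $V$, and the list of a child is contained in that of its parent. Every node $a$ of depth less than $L$ has at most $n^{3/2}$ children, and for every $v\in U_a$ the following hold, where $c,c'$ range over the children of $a$:

- **(C1)** Some $c$ has $\kappa_c(v)\le\lambda+3$.
- **(C2)** If $\kappa_c(v)\le\min_{c'}\kappa_{c'}(v)+1$, then $v\in U_c$.
- **(C3)** If $v\in U_c$, then $\kappa_c(v)\le\lambda+6$.

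In Sections 3.1 and 3.2 we round a fixed certified solution. In Section 3.3 we show how to find one.

### 3.1. Rounding a single threshold

Cutting a function $f_a$ at a random threshold is cheap in expectation, but every threshold may be expensive for some $w_i$. We will instead assemble the cut from many small pieces that are rounded independently. The next lemma, together with (2), is what makes the pieces small.

**Lemma 3.3.** *If $a$ has depth $\ell$ and $U_a\ne\emptyset$, then $W_a\le2R^2h_\ell$.*

*Proof.* For $\ell\le1$ the right-hand side is at least $1$, so let $\ell\ge2$. If a node $c$ has depth $j\ge1$ and $v\in U_c$, then (4) and (C3) give $\eta f_c(v)\le(\lambda+6)\Delta_{j-1}\le\eta h_{j-1}$. Let $b$ be the parent of $a$ and take $v\in U_a\subseteq U_b$. By (3) and (4),
$$W_a=f_b(q_a)\le f_b(v)+D_b(q_a,v)=f_b(v)+f_a(v)\le h_{\ell-2}+h_{\ell-1}\le 2R^2h_\ell.\qquad\square$$

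**The rounding step.** At a node $a$ of depth $\ell<L$, write
$$h=h_\ell,\qquad\Delta=\Delta_\ell,\qquad\tau=\frac{\Delta}{4\lambda},\qquad t=(1+\eta)h_{\ell+1},\qquad t'=(1+\eta)t.$$
The choice of $R$ gives $2t'\le\eta\tau\le\Delta/2\le\eta h$. Given a shift $\xi_c\ge0$ for each child $c$, define the *scores*
$$g_c(v)=f_a(v)-\Delta\kappa_c(v)+\xi_c,\qquad g(v)=\max_c g_c(v).$$
By (3) and (4), each score is an affine function of the child's own function:
$$g_c(v)=\beta_c-(1+\eta)f_c(v),\qquad\text{where }\ \beta_c=f_a(q_c)-\Delta\log(N/m_c)+\xi_c.\tag{5}$$
So a threshold cut of $g$ is a union of threshold cuts of the children, and these can be rounded recursively. Let $J_v$ be the number of children with $g_c(v)\ge g(v)-2t'$.

---

**Algorithm 1** $\mathrm{Cut}(a,A,\alpha)$

**Input:** A node $a$ of depth $\ell$, a set $A\subseteq U_a$, and a real number $\alpha$.
**Output:** A set $S\subseteq A$.

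1. If $\ell=L$ or $A=\emptyset$, return $\{v\in A:f_a(v)>\alpha\}$.
2. Draw independent exponential shifts $\xi_c$ of mean $\tau$. Repeat the whole draw until $\xi_c\le\Delta/2$ for all children $c$ and $J_v\le\lambda$ for all $v\in A$.
3. Draw $\theta$ uniformly from $[\alpha-(1-2\eta)h,\ \alpha+(1-2\eta)h]$.
4. For each child $c$, let $A_c=\{v\in A:\ g_c(v)\ge\theta-t'\text{ and }g(v)\le\theta+t'\}$.
5. For each $c$ with $A_c\neq\emptyset$, independently compute $S_c=\mathrm{Cut}\big(c,A_c,(\beta_c-\theta)/(1+\eta)\big)$. For all other children let $S_c=\emptyset$.
6. Return $S=\{v\in A:g(v)\ge\theta+t\}\ \cup\ \bigcup_c(A_c\setminus S_c)$.

---

**Lemma 3.4.** *Consider a call that reaches Step 2, and let $\nu_v$ be the number of children $c$ with $v\in A_c$.*

1. *Each draw in Step 2 is accepted with probability at least $1-\eta$.*
2. *$A_c\subseteq U_c$ for every child $c$, so the recursive calls are valid.*
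3. *Every $v\in A$ satisfies $\nu_v\le\lambda$ and $\mathbb E[\nu_v]\le(1+7\eta)/R$.*

*Proof.* Consider an unconditioned draw. Fix $v\in A$ and $j\ge1$, and suppose there are more than $j$ children. Condition on the $(j+1)$-st largest score $z$ at $v$ and on which $j$ children score above $z$. These $j$ scores are then independent. By memorylessness, each is at most $z+2t'$ with probability at most $1-e^{-2t'/\tau}\le\eta$. The event $J_v>j$ requires this of all of them. Hence $\Pr[J_v>j]\le\eta^j$ and $\mathbb E[J_v]\le1/(1-\eta)$. A draw is rejected with probability at most $n^{3/2}e^{-2\lambda}+n\eta^\lambda\le\eta$, which proves the first claim.

If $v\in A_c$, then $g(v)-g_c(v)\le2t'$. For every child $c'$ we get
$$\Delta\big(\kappa_c(v)-\kappa_{c'}(v)\big)=g_{c'}(v)-g_c(v)+\xi_c-\xi_{c'}\le2t'+\Delta/2\le\Delta.$$
The second claim follows from (C2).

Finally, $\nu_v\le J_v\le\lambda$, and $\nu_v=0$ unless $|g(v)-\theta|\le t'$. For the accepted draw we have $\mathbb E[J_v]\le(1-\eta)^{-2}$. Since $\theta$ is independent of the shifts,
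$$\mathbb E[\nu_v]\le\frac{1}{(1-\eta)^2}\cdot\frac{t'}{(1-2\eta)h}=\frac{(1+\eta)^2}{(1-\eta)^2(1-2\eta)R}\le\frac{1+7\eta}R.\qquad\square$$

We say that a call *cuts* an edge if the edge goes from $S$ to $A\setminus S$ in $G_a$. An edge $e\in E[A]$ is *long* for the call if $d_a(e)>\eta h_{\ell+1}$.

**Lemma 3.5.** *The output of $\mathrm{Cut}(a,A,\alpha)$ contains every $v\in A$ with $f_a(v)\ge\alpha+h_\ell$, and no $v$ with $f_a(v)\le\alpha-h_\ell$. If $\ell<L$, then every edge cut by the call is long for it or is cut by one of its recursive calls.*

*Proof.* We use downward induction on $\ell$. Calls that stop in Step 1 are immediate. For any other call, (5) and the induction hypothesis show that for $v\in A_c$,
$$g_c(v)\le\theta-t\ \Rightarrow\ v\in S_c,\qquad\qquad g_c(v)\ge\theta+t\ \Rightarrow\ v\notin S_c.\tag{6}$$
In particular, every $v\in S$ has $g(v)>\theta-t$. By (C1) and the bound on the shifts, every $v\in A$ satisfies
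$$-(\lambda+3)\Delta\le g(v)-f_a(v)\le\Delta/2,$$
and so $|g(v)-f_a(v)|\le\eta h$. Thus $f_a(v)\ge\alpha+h$ implies $g(v)\ge\theta+\eta h\ge\theta+t$. Likewise $f_a(v)\le\alpha-h$ implies $g(v)\le\theta-t$. This proves the first assertion.

Now let $e$ go from $u\in S$ to $v\in A\setminus S$ in $G_a$, and suppose $e$ is not long. In the graph of any child $c$ it goes from $v$ to $u$. By (1), (4) and (5),
$$g_c(u)-g_c(v)\le(1+\eta)d_c(e)\le\eta t=t'-t.\tag{7}$$
Since $v\notin S$ we have $g(v)<\theta+t$, and hence $g(u)<\theta+t'$.

Some child $c$ has $u\in A_c\setminus S_c$. Indeed, the only other way for $u$ to enter $S$ is that $g_c(u)\ge\theta+t$ for some $c$. In that case $u\in A_c$, and $u\notin S_c$ by (6).

For this child, (6) gives $g_c(u)>\theta-t$, and then (7) gives $g_c(v)>\theta-t'$. So $v\in A_c$. As $v\notin S$, we must have $v\in S_c$. The call at $c$ therefore cuts $e$. □

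Fix an index $i\in[k]$. The *mass* of a call $\mathrm{Cut}(a,A,\alpha)$ at depth $\ell$ is
$$M=\frac1{h_\ell}\sum_{e\in E[A]}w_i(e)\,d_a(e).$$
The long edges of the call have total $w_i$-weight at most $\lambda RM$. Let $\Sigma$ be the total mass of the call and all calls below it. Put
$$B=2e^9\lambda,\qquad\mu=\frac1{2\lambda^2R^3BT}.$$

**Lemma 3.6.** *Every call satisfies $\mathbb E[e^{\mu\Sigma}]\le e^{\mu BM}$.*

*Proof.* Let $B_L=1$ and $B_\ell=1+(1+9\eta)B_{\ell+1}$. Since $L\le\lambda$, all $B_\ell$ are at most $B$. We prove the bound with $B_\ell$ in place of $B$ by downward induction. It is trivial for calls that stop in Step 1.

For any other call, let $M'$ be the total mass of its immediate recursive calls. An edge $(u,v)$ belongs to at most $\nu_u$ of the sets $E[A_c]$, and $d_c\le d_a$. Hence
$$M'\le\frac1{h_{\ell+1}}\sum_{e=(u,v)\in E[A]}\nu_u\,w_i(e)\,d_a(e).$$
Lemma 3.4 gives $\mathbb E[M']\le(1+7\eta)M$. Together with (2) and Lemma 3.3, it also gives the worst-case bound
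$$M'\le\lambda TW_a/h_{\ell+1}\le2\lambda R^3T.$$
So $z=\mu B_{\ell+1}M'$ always lies in $[0,\eta]$, where $e^z\le1+(1+\eta)z$. Given the shifts and $\theta$, the recursive calls are independent. Therefore
$$\mathbb E[e^{\mu\Sigma}]\le e^{\mu M}\,\mathbb E[e^z]\le\exp\big(\mu M+(1+\eta)(1+7\eta)\mu B_{\ell+1}M\big)\le e^{\mu B_\ell M}.\qquad\square$$

### 3.2. From cuts to a total order

We refine an ordered partition of $V$ until all blocks are singletons. Auxiliary vertex weights $\omega$ ensure that no vertex takes part in many calls at the roots.

---

**Algorithm 2** Rounding Algorithm

**Input:** A certified solution.
**Output:** A total order of $V$.

Start with the single block $V$ and $\omega\equiv1$. While some block $X$ has at least two vertices:

1. Let $p\in X$ have minimum weight. Choose $r\in\{(p,+),(p,-)\}$ with $\omega(\{v\in X:f_r(v)<1/2\})\le\frac34\omega(X)$.
2. Let $X_j=\{v\in X:f_r(v)\le4jh_0\}$. Choose $j\in\{0,\dots,\lambda-1\}$ with $\omega(X_{j+1})\le2\omega(X_j)$.
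3. Let $A=X_{j+1}\setminus X_j$ and $\alpha=(4j+2)h_0$, and compute $S=\mathrm{Cut}(r,A,\alpha)$.
4. Replace $X$ by $X^-=X_{j+1}\setminus S$ and $X^+=X\setminus X^-$. Put $X^-$ first if $r=(p,+)$, and $X^+$ first otherwise.
5. Multiply the weight of each vertex in $A$ by $6/5$.

---

**Lemma 3.7.** *With probability at least $4/5$, Algorithm 2 outputs an order of value $O(T\log^{20}n\cdot\log k)$.*

*Proof.* We first show that the steps are well defined and preserve the invariant $\sum_X\omega(X)^2\le n^2$, where the sum is over all blocks.

The two root functions vanish at $p$ and sum to $1$ elsewhere. The two candidate sets in Step 1 thus meet only in $p$, and one of them has weight at most $(\omega(X)+\omega(p))/2\le\frac34\omega(X)$. The index in Step 2 exists because $\omega(X_0)\ge1$ and $\omega(X)\le n\le2^\lambda$.

Let $b=\omega(X^-)/\omega(X)$ before Step 5. Since $p\in X^-$ and $4\lambda h_0<1/2$, we have $0<b\le3/4$. In particular both new blocks are nonempty. Also $\omega(A)\le\omega(X_j)\le b\,\omega(X)$. After Step 5, the squared weights of the two new blocks sum to at most the old value of $\omega(X)^2$ times
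$$b^2+(1-b)^2+\frac{2b}5+\frac{b^2}{25}\ \le\ 1-\frac b2+\frac{2b}5+\frac b{25}\ \le\ 1.$$
This proves the invariant. No weight ever exceeds $n$, so each vertex lies in at most $\log_{6/5}n\le4\lambda$ of the sets $A$. By (2), for each $i$ the $n-1$ calls at the roots have total mass at most $4\lambda T/h_0=40\lambda^2T$.

Next we identify the reversed edges. Let $e$ be reversed in the output. In the iteration that separates its ends, it goes from some $u\in X^+$ to some $v\in X^-$ in $G_r$. By Lemma 3.5 and the definition of the blocks, $f_r(u)>\alpha-h_0$ and $f_r(v)<\alpha+h_0$. If $x_e\le h_0$, then (1) places both values in $(\alpha-2h_0,\alpha+2h_0)$. Hence $u,v\in A$, and the call in Step 3 cuts $e$.

By Lemma 3.4, the expected total size of the sets passed to calls of depth $L$ is at most $n^2(2/R)^L\le1/10$. With probability at least $9/10$ there is therefore no call of depth $L$. In that case Lemma 3.5 shows that each reversed edge has $x_e>h_0$ or is long for some call. The reversed edges then have $w_i$-weight at most
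$$T/h_0+\lambda R\,\Sigma_i,\tag{8}$$
where $\Sigma_i$ is the total mass of all calls with respect to $w_i$.

The arguments of each call in Step 3 are determined by the earlier calls. Applying Lemma 3.6 conditionally to one call after another, and using the bound on their total mass, gives
$$\mathbb E\big[\exp\big(\mu(\Sigma_i-40\lambda^2BT)\big)\big]\le1.$$
By Markov's inequality and a union bound, with probability at least $9/10$ every $i\in[k]$ satisfies
$$\Sigma_i\le40\lambda^2BT+\frac{\ln(10k)}\mu=O(\lambda^3R^3T\log k).$$
Then (8) is $O(\lambda^4R^4T\log k)=O(\lambda^{20}T\log k)$. □

### 3.3. Finding a certified solution in polynomial time

A forest containing every sequence of centers has quasi-polynomial size. We need a small forest, but which nodes are needed depends on the LP solution, and that solution changes as nodes are added. We resolve this by local search on a potential that is affine in the LP solution. Progress is measured at the unknown point $Y^*$.

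A *state* consists of a forest and nested lists $U_a$, with list $V$ at each root. In addition, at each node $a$ of depth less than $L$, every $v\in U_a$ is either *unserved* or *served* by one child of $a$. That child's list need not contain $v$. The *price* of $v$ at $a$ is
$$\pi_a(v)=\begin{cases}\kappa_c(v)&\text{if $c$ serves $v$,}\\ \lambda+3&\text{if $v$ is unserved.}\end{cases}$$
For each child $c$ of $a$ and each $v\in U_a$, let
$$\sigma_c(v)=\begin{cases}\kappa_c(v)&\text{if }v\in U_c,\\ \pi_a(v)+2&\text{otherwise.}\end{cases}$$
Let $C_a$ be the sum of the sizes of the children of $a$. With $K=256(\lambda+5)$ and $\Gamma=K^2$, define
$$\Phi_a=Km_a\Big(C_a+\sum_{v\in U_a}\pi_a(v)\Big)+\sum_{c\text{ child of }a}\ \sum_{v\in U_a}m_c\,\sigma_c(v),$$
$$\Phi=\sum_{a:\ \mathrm{depth}(a)<L}\Gamma^{L-\mathrm{depth}(a)}\,\Phi_a.$$
For a fixed state, $\Phi$ is an affine function of the LP solution $Y$, and all its summands are nonnegative when $Y$ is feasible.

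The following *moves* are available at each node $a$ of depth less than $L$.

- **Open.** Choose a center $q$, a size $m$, and a set $Z\subseteq U_a$ with $|Z|=m$. Create a child with this center and size and with an empty list. It becomes the server of all vertices in $Z$.
- **Close.** Delete a child and its subtree. The vertices it served become unserved.
- **Insert.** For a child $c$, add a vertex of $U_a\setminus U_c$ to $U_c$. If $c$ has depth less than $L$, the vertex is unserved at $c$.
- **Remove.** For a child $c$, delete a vertex from the lists of $c$ and of all its descendants.

A new child has an empty list, so the potential after a move involves only variables that existed before the move. The change in $\Phi$ caused by a move $\zeta$ is therefore an affine function $\delta_\zeta(Y)$ of the current variables. We call a state and a feasible $Y$ *locally optimal* if $\delta_\zeta(Y)\ge-1$ for all moves $\zeta$.

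**Lemma 3.8.** *A locally optimal pair is a certified solution.*

*Proof.* An Open, Close or Remove move at $a$ does not increase $\Phi_b$ for any $b\ne a$, and a new child contributes zero. Hence no such move lowers $\Phi_a$ by $1$ or more.

Along the way we prove, from the roots downward, that $|U_a|\le64m_a$ for every node. This holds at the roots. Let $a$ be a node of depth less than $L$ for which it holds.

*All prices are below $\lambda+3$.* Suppose the largest price at $a$ is $P\ge\lambda+3$, attained at $v$. Open a child with center $v$, size $1$ and $Z=\{v\}$. The price of $v$ falls to $\lambda$, and no existing term $\sigma_c$ increases. The $\sigma$-terms of the new child sum to at most
$$64m_a(P+2)\le Km_a\frac{P+2}{\lambda+5}\le Km_a(P-\lambda-2).$$
So $\Phi_a$ changes by at most $Km_a\big(1-(P-\lambda)+(P-\lambda-2)\big)=-Km_a$, a contradiction. In particular, every vertex of $U_a$ is served, and (C1) holds.

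*For every center $q$ and size $m$, fewer than $m$ vertices $v\in U_a$ have $\kappa_{a,q,m}(v)\le\pi_a(v)-3$.* Otherwise, open a child for $m$ such vertices. This changes $\Phi_a$ by at most
$$Km_am-3Km_am+64m_am(\lambda+5)\le-Km_am,$$
again a contradiction.

*The lists of the children are short.* Removing $v$ from $U_c$ changes $\Phi_a$ by $m_c(\pi_a(v)+2-\kappa_c(v))$. Hence $\kappa_c(v)\le\pi_a(v)+3$ for all $v\in U_c$, which gives (C3). If $64m_c\le N$, then every $v\in U_c$ satisfies
$$\kappa_{a,q_c,64m_c}(v)=\kappa_c(v)-6\le\pi_a(v)-3,$$
so $|U_c|<64m_c$ by the previous claim. If $64m_c>N$, the same bound is trivial. This completes the induction on list sizes.

*Every node $a$ of depth less than $L$ has $C_a\le Km_a$.* Suppose a child $c$ serves $n_c$ vertices. Closing it changes $\Phi_a$ by at most
$$-Km_am_c+n_c(Km_a+C_a)(\lambda+3),$$
and this quantity must be at least $-1$. There are at most $C_a$ children, and $\sum_cn_c\le64m_a$. Summing over the children gives
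$$Km_aC_a\le C_a+\frac K4m_a(Km_a+C_a).$$
Thus $(3K/4-1)C_a\le K^2m_a/4$, and $C_a\le Km_a$. In particular, $a$ has at most $KN\le n^{3/2}$ children.

*Property (C2) holds.* Let $a$ have depth $\ell<L$, and suppose that $v\in U_a\setminus U_c$ has $\kappa_c(v)\le\min_{c'}\kappa_{c'}(v)+1$. Since $v$ is served, $\kappa_c(v)\le\pi_a(v)+1$. Inserting $v$ into $U_c$ thus lowers $\Phi_a$ by at least $m_c$. If $c$ has depth less than $L$, the insertion also raises $\Phi_c$ by
$$Km_c(\lambda+3)+C_c(\lambda+5)\le2K(\lambda+5)m_c\le\Gamma m_c/2.$$
Nothing else changes. So $\Phi$ falls by at least $\Gamma^{L-\ell}m_c/2>1$, a contradiction. □

---

**Algorithm 3** Local Search

**Input:** An instance and a guess $T$.
**Output:** A certified solution, or failure.

1. Start with the roots only, and with every vertex unserved. Let $\Phi_0$ be the potential of this state, which is a constant.
2. Maximize $z$ subject to $Y$ being feasible for $\mathrm{LP}(\mathcal F)$ and $z\le\delta_\zeta(Y)$ for all moves $\zeta$. If there is no feasible $Y$, fail.
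3. If the optimum is at least $-1$, return the state and an optimal $Y$.
4. If $10\Phi_0$ moves have been made, fail. Otherwise apply a random move, with probabilities given by optimal dual multipliers of the constraints $z\le\delta_\zeta(Y)$, and go to Step 2.

---

**Lemma 3.9.** *Algorithm 3 runs in polynomial time. If $T\ge\mathrm{opt}$, it returns a certified solution with probability at least $9/10$.*

*Proof.* Since $\Gamma\le R/2$, we have $\Gamma^L\le5Rn^2$. Hence $\Phi_0=2n^2KN(\lambda+3)\Gamma^L$ is polynomial in $n$. Each move creates at most one node, so the forest always has polynomial size.

The program in Step 2 has polynomially many constraints apart from those for Open moves. For fixed $a,q,m$ and $Y$, the change caused by an Open move is a term independent of $Z$ plus one term for each $v\in Z$. Sorting finds the best $Z$, which gives a separation oracle. Steps 2–4 can therefore be carried out by the ellipsoid method.

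Let $z^*$ be the optimum. By duality, the multipliers in Step 4 sum to $1$ and satisfy $\mathbb E_\zeta[\delta_\zeta(Y)]\le z^*$ for *every* feasible $Y$.

Now suppose $T\ge\mathrm{opt}$. By Lemma 3.1, $Y^*$ is feasible in every iteration, and a move does not change its values at the surviving nodes. Conditioned on the past, each move therefore lowers $\Phi(Y^*)$ by more than $1$ in expectation. This quantity starts at $\Phi_0$ and is never negative, so the expected number of moves is at most $\Phi_0$. By Markov's inequality the algorithm fails with probability at most $1/10$. If it does not fail, Lemma 3.8 applies. □

We can now prove the main result.

**Theorem 3.10.** *There is a randomized polynomial-time algorithm that, with probability at least $2/3$, outputs a total order of value $O(\log^{20}n\cdot\log k)\cdot\mathrm{opt}$. This holds for MVP and, more generally, for arbitrary nonnegative integer weights $w_1,\dots,w_k$.*

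*Proof.* If the edges with positive weight in some $w_i$ form an acyclic graph, a topological order is optimal. Otherwise $\mathrm{opt}\ge1$. For each power of two $T$ between $1$ and $2\max_i\sum_ew_i(e)$, run Algorithm 3 and, if it succeeds, Algorithm 2. Output the best order found. One guess satisfies $\mathrm{opt}\le T<2\,\mathrm{opt}$. For that guess, Lemmas 3.7 and 3.9 give the stated value with probability at least $7/10$.

Each of the $n-1$ calls made by Algorithm 2 visits each node at most once, and each visit uses at most two draws in expectation. The continuous random variables have polynomially bounded densities and are used only in comparisons. Generating polynomially many of their bits, and stopping after a suitable polynomial number of steps, therefore loses only $o(1)$ in the success probability. □

The value of an order is easy to compute, so independent repetitions make the failure probability exponentially small.

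### 3.4. Implications for the running time of Bellman-Ford

Suppose we are given $k'$ shortest path instances on one graph, none with a negative cycle. Fix a shortest path from the source to each reachable vertex in each instance. These form an MVP instance with at most $k'n$ paths. Let $\mathrm{opt}$ be its optimal value.

**Corollary 3.11.** *In randomized polynomial time one can find a single order with which Bellman-Ford makes $O(1+\mathrm{opt}\cdot\log^{20}n\cdot\log(k'n))$ passes on each of the $k'$ instances.*

This replaces the factor $\tilde O(\sqrt n)$ in Corollary 3.6 of Lattanzi et al. (2023). Their Corollary 3.7 has a smaller polylogarithmic overhead, but it modifies Bellman-Ford to alternate between several orders.

## 4. Hardness of Approximation

The linear dependence on $\log k$ in Theorem 3.10 is essentially necessary, even if we allow an arbitrary power of $\log n$.

**Theorem 4.1.** *Approximating MVP within any constant factor is NP-hard. Moreover, for all constants $C,\varepsilon>0$, MVP has no randomized polynomial-time $O(\log^Cn\cdot\log^{1-\varepsilon}k)$-approximation unless NP has randomized quasi-polynomial-time algorithms.*

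We reduce from Label Cover, in the following form (Arora et al., 1998; Raz, 1998). Given a 3-CNF formula of size $s$ and an integer $Q\ge2$, one can construct a system of constraints in time $s^{O(\log Q)}$. Each constraint involves two distinct variables and is given by a nonempty list of allowed label pairs. The system has these properties:

- (Yes case) If the formula is satisfiable, some labeling satisfies all constraints.
- (No case) Otherwise, every labeling satisfies at most a $1/Q^2$ fraction of the constraints.

The reduction appears in Appendix A. It combines the cycle gadget of Lattanzi et al. (2023) with the scenarios that Kasperski & Zieliński (2011) used for robust spanning trees.

## 5. Conclusion

A single vertex order can be within a polylogarithmic factor of optimal for all given paths at once, and such an order can be computed in polynomial time. The result is theoretical: both the power of $\log n$ and the degree of the running time are large, and reducing them is the natural next step. It would also be interesting to derandomize the local search, and to determine whether a ratio of $n^{1/2-\varepsilon}$ is possible when the number of paths is exponential.

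## A. Proof of Theorem 4.1

Number the constraints arbitrarily. For each constraint, create a directed cycle on new vertices, with one edge for each allowed label pair. Repeat a pair if necessary so that the cycle has at least two edges.

Consider any variable $y$ and any $Q$ cycle edges that come from distinct constraints on $y$ and assign $Q$ distinct labels to $y$. Create a path that traverses these edges in increasing order of their constraints, joining the head of each to the tail of the next by a connecting edge. The resulting MVP instance has $n=s^{O(\log Q)}$ vertices and $k\le n^Q$ paths.

In the yes case, fix a satisfying labeling. Place the cycles one after another in the order of their constraints. Arrange each cycle so that its only reversed edge is one whose pair agrees with the labeling. No connecting edge is reversed. The cycle edges of a path assign distinct labels to one variable, so at most one of them is reversed. Thus $\mathrm{opt}\le1$.

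In the no case, suppose some order has value less than $Q$. It reverses at least one edge of every cycle. Select one such edge for each constraint. The selected edges assign at most $Q-1$ distinct labels to any variable, since otherwise $Q$ of them would lie on one path. Give each variable an independent uniformly random label among those assigned to it. Each constraint is then satisfied with probability at least $1/(Q-1)^2>1/Q^2$, a contradiction. Thus $\mathrm{opt}\ge Q$.

For constant $Q$ the reduction takes polynomial time, which proves the first statement.

For the second, we may assume $\varepsilon<1$. Take $Q=\lceil\log^bs\rceil$ for a constant $b>(2C+2)/\varepsilon$. Then $\log n=O(\log^2s)$ and $\log k\le Q\log n$, so the reduction takes quasi-polynomial time. Furthermore,
$$\log^Cn\cdot\log^{1-\varepsilon}k=O\big(Q^{1-\varepsilon}\log^{2C+2}s\big)=o(Q).$$
An approximation algorithm with this ratio would therefore distinguish the two cases in quasi-polynomial time. □
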